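# Identifiability of the Disease Progression Score Model: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The disease progression score (DPS) model of Jedynak et al. (2012) describes each biomarker by a sigmoid function of a score that is affine in the subject's age. Their theorem asserts that the normalized model is identifiable under two conditions: each biomarker is observed at four ages in some subject with a nonzero rate of progression, and each subject has some biomarker observed at two ages. The theorem is false as printed, as we show with two subjects and two biomarkers. We prove that, under these two conditions, a parameter is identifiable if and only if an explicit linear system has only its obvious solutions. This extra requirement is automatic when one biomarker is observed at two ages in every subject, as in the cohort for which the model was built. The proof is short and self-contained. It replaces the Jacobian computation and the inverse function theorem of the original argument by Rolle's theorem and the fact that three values determine a quadratic.

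**Keywords:** disease progression score; identifiability; four-parameter logistic curve; Rolle's theorem; missing data

## 1. Introduction

The subjects of a longitudinal study of neurodegeneration enter it at different stages and decline at different speeds. Jedynak et al. (2012) placed them on one scale by fitting an affine change of time for each subject together with a sigmoid curve for each biomarker. They applied the method to the Alzheimer's Disease Neuroimaging Initiative (ADNI) cohort and used the fitted inflection points to order the biomarkers. Such an ordering is meaningful only if the distribution of the data determines it, and their Theorem 1 is intended to guarantee this.

That theorem cannot be proved as printed, because its two hypotheses do not tie the scales of different biomarkers together. We give a counterexample, and then a short proof of the best possible replacement. Keeping both hypotheses unchanged, we add a linear condition that is necessary as well as sufficient. The proof therefore covers every case in which the original assertion is true.

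The simplification comes from regarding age as a function of the biomarker value. The derivative of an inverse sigmoid is the reciprocal of a quadratic, so two sigmoids can be compared by comparing two quadratics.

Section 2 recalls the properties of sigmoids that we need. Section 3 gives the model and the conditions. Section 4 contains the counterexample and the cases in which the added condition is automatic, and section 5 discusses earlier work. The theorem and its proof are in the appendix.

## 2. Sigmoid curves

By a *sigmoid* we mean a function on $\mathbb R$ of the form

$$f(x)=d+\frac{a}{1+e^{-b(x-c)}},\qquad a\neq0,\quad b\neq 0. \tag{1}$$

It is strictly monotone, and its range is the open interval with endpoints $d$ and $d+a$. Composing it on the right with a nonconstant affine function gives another sigmoid. Differentiation gives the logistic equation of Verhulst (1838),

$$f'=Q(f),\qquad Q(y)=\frac ba\,(y-d)(d+a-y). \tag{2}$$

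Thus the range of $f$ is the open interval between the roots of $Q$, and $(f^{-1})'=1/Q$ on that interval. When $b>0$, the function determines its parameters:

$$d=f(-\infty),\qquad a=f(+\infty)-d,\qquad c=f^{-1}(d+a/2),\qquad b=4f'(c)/a. \tag{3}$$

## 3. Method

### 3.1. Statistical model for DPS

There are $I$ subjects and $K$ biomarkers. Visit $j$ of subject $i$ takes place at a known age $t_{ij}$, and $\mathcal I$ is the set of triples $(i,j,k)$ such that biomarker $k$ is recorded at that visit. The score of subject $i$ is $s_i(t)=\alpha_it+\beta_i$, and we write $s_{ij}=s_i(t_{ij})$. Biomarker $k$ has a sigmoid $f_k$ with parameters $(a_k,b_k,c_k,d_k)$. The observations are

$$y_{ijk}=f_k(s_{ij})+\sigma_k\varepsilon_{ijk},\qquad (i,j,k)\in\mathcal I, \tag{4}$$

where $\sigma_k\ge0$ and the $\varepsilon_{ijk}$ are independent, with fixed distributions of mean zero and variance one. Let $P_\rho$ be the distribution of the observations under $\rho=(a,b,c,d,\alpha,\beta,\sigma)$.

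We use the normalization of Jedynak et al. (2012). Fix $s_0(t)=\alpha_0t+\beta_0$ with $\alpha_0\ne0$, and let $\varrho$ be the set of parameters satisfying

$$a_k\neq0\ \text{ and }\ b_k>0\ \text{ for all }k,\qquad \frac1I\sum_{i=1}^I s_i=s_0. \tag{5}$$

Individual rates $\alpha_i$ may be negative or zero.

### 3.2. Identifiability

A parameter $\rho\in\varrho$ is *identifiable* if no other $\tilde\rho\in\varrho$ has $P_{\tilde\rho}=P_\rho$. The original theorem asserts identifiability under the following two conditions.

1. Every biomarker is recorded at four distinct ages in some subject $i$ with $\alpha_i\neq0$.
2. Every subject has some biomarker recorded at two distinct ages.

The missing condition is this one.

3. If affine functions $u_1,\dots,u_I$ and $v_1,\dots,v_K$ satisfy
$$u_i(t_{ij})=v_k(s_{ij})\qquad\text{for all }(i,j,k)\in\mathcal I, \tag{6}$$
then $v_1=\dots=v_K$.

Theorem 1 in the appendix states that, under Conditions 1 and 2, identifiability is equivalent to Condition 3.

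Condition 3 does not involve the sigmoids. The equations (6) form a homogeneous linear system in $2I+2K$ coefficients. Under Condition 2, the solutions in which all the $v_k$ equal one function $v$ are exactly those with $u_i=v\circ s_i$, and they form a space of dimension two. Condition 3 then says that the system has rank $2I+2K-2$.

## 4. Results

### 4.1. Conditions 1 and 2 are not sufficient

Take $I=K=2$, with both subjects seen at the ages $t_0,\ t_0+1,\ t_0+2,\ t_0+3$. Both biomarkers are recorded at the baseline age $t_0$. At the three later visits, subject $i$ provides only biomarker $i$. For any $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=2$, put

$$s_i(t)=s_0(t_0)+\lambda_i\alpha_0(t-t_0),\qquad (a_k,b_k,c_k,d_k,\sigma_k)=\bigl(1,\ 1/\lambda_k,\ s_0(t_0)+\lambda_k,\ 0,\ 1\bigr).$$

These parameters satisfy (5) and Conditions 1 and 2. Every recorded triple has $i=k$ or $t_{ij}=t_0$, so

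$$b_k(s_{ij}-c_k)=\frac{\lambda_i}{\lambda_k}\,\alpha_0(t_{ij}-t_0)-1=\alpha_0(t_{ij}-t_0)-1 .$$

Hence $P_\rho$ is the same for all choices of $(\lambda_1,\lambda_2)$, and the printed theorem fails. Since $c_1-c_2=\lambda_1-\lambda_2$ can have either sign, even the order of the two biomarkers is undetermined.

### 4.2. Designs in which Condition 3 is automatic

Call biomarkers $k$ and $l$ *linked* if some subject with $\alpha_i\ne0$ has each of them recorded at two distinct ages. For such a subject, (6) gives $v_k\circ s_i=u_i=v_l\circ s_i$, because two values determine an affine function. As $s_i$ is invertible, $v_k=v_l$. Therefore **Condition 3 holds whenever any two biomarkers are joined by a chain of links.**

In particular, Conditions 1 and 2 imply identifiability in each of the following cases.

- **(a) One biomarker serves for all subjects in Condition 2.** Every other biomarker is linked to it through the subject supplied by Condition 1.
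- **(b) One subject serves for all biomarkers in Condition 1.** This subject links every pair of biomarkers.
- **(c) Every visit records all the biomarkers.** This is a special case of (b).

So the original theorem becomes true if the order of the quantifiers is exchanged in either of its hypotheses.

### 4.3. The ADNI dataset

Jedynak et al. (2012, section 3.5) retained only subjects with at least two measurements of hippocampal volume. Provided these were taken on different dates, their design falls under case (a). They also report that Conditions 1 and 2 hold. On that basis, the identifiability they claim for ADNI is valid. We have not re-examined the data.

## 5. Discussion

The closest earlier work is the appendix of Jedynak et al. (2012), and we know of no other proof or correction of its theorem. We keep its plan of using four observations to recover a curve and two to recover a score. That argument has two gaps. First, it obtains $b_k\alpha_i=\tilde b_k\tilde\alpha_i$ for one subject per biomarker and then sums the identity over all subjects. The example of section 4.1 exploits this step. Second, its lemma computes a $4\times4$ Jacobian, reduces it by column operations, counts the zeros of an exponential polynomial and applies the inverse function theorem. This gives only local injectivity, whereas the proof needs global injectivity. Lemma 1 below gives the global statement directly.

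The tools we use are classical, and we claim no priority for the statement of Lemma 1. Bounding the intersections of solution curves of differential equations by counting their points of contact is the idea behind the Rolle theorem of Khovanskii (1984). Our proof is an elementary instance of it. The lemma can also be obtained by clearing denominators and invoking the bound on real zeros of exponential sums (Pólya and Szegő, 1976, Part V). Passing to inverse functions makes that bound unnecessary. Heidel and Maloney (2001) record as known the identifiability of the three-parameter Hill curve, which is a sigmoid in log concentration with a known lower asymptote.

The chains of links in section 4.2 are analogous to connectedness in cross-classified designs (see Weeks and Williams, 1964). Chen et al. (2021) prove identifiability of time shifts and subtypes in a different, noiseless progression model. They rely on a sufficiently observed biomarker, much as case (a) does.

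## 6. Conclusion

The two published conditions do not by themselves make the DPS model identifiable. Condition 1 determines each biomarker curve up to an affine change of its own scale. Given Conditions 1 and 2, identifiability holds exactly when the observations force these changes of scale to agree, which is a question of linear algebra.

## Appendix A. Proof of Identifiability

### Theorem 1

*Let $\rho\in\varrho$ satisfy Conditions 1 and 2. Then $\rho$ is identifiable if and only if it satisfies Condition 3.*

We need one fact about sigmoids, that four values determine them. It is proved afterwards as Lemma 1.

### Proof of Theorem 1

*Sufficiency.* Assume Condition 3, and let $\tilde\rho\in\varrho$ satisfy $P_{\tilde\rho}=P_\rho$. Equality of variances and of means gives $\tilde\sigma=\sigma$ and

$$\tilde f_k(\tilde s_i(t_{ij}))=f_k(s_{ij})\qquad\text{for all }(i,j,k)\in\mathcal I. \tag{A.1}$$

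Fix $k$, and let $m$ be a subject supplied by Condition 1. The function $\tilde f_k\circ\tilde s_m$ agrees at four ages with the sigmoid $f_k\circ s_m$. It is therefore nonconstant, hence a sigmoid, and by Lemma 1 the two functions are equal. So

$$f_k=\tilde f_k\circ v_k,\qquad\text{where }v_k=\tilde s_m\circ s_m^{-1}\text{ is affine.}$$

Substituting this in (A.1) and cancelling the injective function $\tilde f_k$, we get $\tilde s_i(t_{ij})=v_k(s_{ij})$ for all $(i,j,k)\in\mathcal I$.

By Condition 3, the $v_k$ all equal one function $v$. By Condition 2, the affine functions $\tilde s_i$ and $v\circ s_i$ agree at two ages, so they are equal for every $i$. Averaging over $i$ and using (5) gives $s_0=v\circ s_0$. Since $\alpha_0\ne0$, $v$ is the identity. Thus $\tilde s_i=s_i$ and $\tilde f_k=f_k$ for all $i$ and $k$, and (3) gives $\tilde\rho=\rho$.

*Necessity.* Suppose (6) has a solution in which the $v_k$ are not all equal. Put $w=\bigl(I^{-1}\sum_iu_i\bigr)\circ s_0^{-1}$. After replacing $u_i$ by $u_i-w\circ s_i$ and $v_k$ by $v_k-w$, we have a solution with $\sum_iu_i=0$ and some $v_k\neq0$.

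Choose $\delta>0$ so small that every affine function $\phi_k(s)=s+\delta v_k(s)$ is increasing. Define

$$\tilde s_i=s_i+\delta u_i,\qquad \tilde f_k=f_k\circ\phi_k^{-1},\qquad\tilde\sigma=\sigma .$$

The $\tilde s_i$ average to $s_0$, and each $\tilde f_k$ is a sigmoid with $\tilde a_k=a_k$ and $\tilde b_k>0$. So these define a parameter $\tilde\rho\in\varrho$. By (6), $\tilde s_i(t_{ij})=\phi_k(s_{ij})$ on $\mathcal I$. Hence (A.1) holds and $P_{\tilde\rho}=P_\rho$. Some $\phi_k$ is not the identity and $f_k$ is injective, so $\tilde f_k\ne f_k$ and $\tilde\rho\ne\rho$. ∎

### Lemma 1

*Two sigmoids that agree at four distinct points are equal.*

### Proof of Lemma 1

Let $f$ and $\tilde f$ be the sigmoids, and let $Q$ and $\tilde Q$ be their quadratics from (2). The function $h=f^{-1}-\tilde f^{-1}$ is defined on the intersection of their ranges, which is an open interval. It vanishes at the four common values, which are distinct because $f$ is injective. By Rolle's theorem,

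$$h'=\frac1Q-\frac1{\tilde Q}$$

vanishes at three distinct points. Two quadratics that agree at three points are equal, so $Q=\tilde Q$. The two ranges therefore coincide, and $h'=0$ throughout. Since $h$ has a zero, $h=0$, and so $f=\tilde f$. ∎
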